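\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb{R}}
\def\Om{\Omega}
\def\ga{\gamma}
\def\ep{\varepsilon}
\def\cE{\mathcal{E}}
\def\cB{\mathcal{B}}
\def\cT{\mathcal{T}}
\def\cS{\mathcal{S}}
\def\cN{\mathcal{N}}
\def\cJ{\mathcal{J}}
\def\diam{\operatorname{diam}}

\begin{document}

\title[Locking in Fractional Optimal Control]{Locking of the Moreau-Yosida Finite Element Scheme for Fractional Optimal Control with a Zero State Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Antil, Brown and Verma approximate state constrained control problems for the fractional Laplacian by Moreau-Yosida regularization, with parameter $\ga$, and finite elements, with mesh size $h$. We determine how large $\ga$ may be for the state constraint $u\le0$. We take $0<s<1$, a smooth convex domain of dimension at least two, and constant control bounds $a<0\le b$. If $\ga\to\infty$ and $\ga h^{1+2s}\to0$, the scheme converges on every quasi-uniform family of meshes. This condition is sharp. Every such family has a quasi-uniform refinement on which, when $\ga h^{1+2s}\to\infty$, all limit states obey the spurious boundary condition $u/\operatorname{dist}(\cdot,\partial\Om)^s=0$. If $b=0$, the discrete controls then tend to zero for every desired state, although the state constraint is redundant in the continuous problem. The cause is a failure of the Hopf lemma for the Galerkin method on these refinements.
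\end{abstract}

\maketitle

\section{Introduction}

Let $\Om\subset\RR^N$, $N\ge2$, be a bounded convex domain with $C^\infty$ boundary, let $d(x):=\operatorname{dist}(x,\RR^N\setminus\Om)$, and let $0<s<1$. Given $u_d\in L^2(\Om)$, $\alpha>0$ and real numbers $a<0\le b$, we consider
\begin{subequations}\label{eq:P}
\begin{equation}
\min\ \frac12\|u-u_d\|_{L^2(\Om)}^2+\frac\alpha2\|z\|_{L^2(\Om)}^2,
\end{equation}
where the state and the control are related by
\begin{equation}
(-\Delta)^su=z\ \text{ in }\Om,\qquad u=0\ \text{ in }\RR^N\setminus\Om,
\end{equation}
and are constrained by
\begin{equation}
u\le0\ \text{ in }\Om,\qquad z\in Z_{ad}:=\{z\in L^2(\Om):a\le z\le b\}.
\end{equation}
\end{subequations}

The theory of such problems, with a general state bound $u_b$, is due to Antil, Verma and Warma \cite{AVW}. Antil, Brown and Verma \cite{ABV} replace the state constraint by a Moreau-Yosida penalty with parameter $\ga$. They discretize with piecewise linear states and piecewise constant controls on quasi-uniform meshes. Their analysis is written for $u_b\equiv0$. For fixed $\ga$ it gives an error bound with the factor $1+\ga$ \cite[Theorem~5.4]{ABV}. For $s>N/4$ it also gives a bound with a constant independent of $\ga$ \cite[Theorem~5.7]{ABV}. The latter contains the term $\ga^{-1/2}h^{-N/2}$, and so suggests taking $\ga\gg h^{-N}$.

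This second bound rests on a Slater condition, $\hat u<u_b$ on $\overline\Om$, which no state satisfies when $u_b\equiv0$. That may look like a technicality, because the control $z=a$ has a state with $u\le-c\,d^s$. We show that the scheme can in fact converge to a wrong limit, and we find the exact range of $\ga$ that is safe on all quasi-uniform meshes. Write $(\bar u,\bar z)$ for the solution of \eqref{eq:P} and $\bar z_h^\ga$ for the discrete optimal control.
\begin{enumerate}[(i)]
\item If $\ga\to\infty$ and $\ga h^{1+2s}\to0$, then $\bar z_h^\ga\to\bar z$ on every quasi-uniform family (Theorem~\ref{t:conv}).
\item Subdividing the boundary elements of any such family by one suitable pattern gives a quasi-uniform family on which the scheme locks. If $\ga h^{1+2s}\to\infty$, every limit state satisfies $u/d^s=0$ on $\partial\Om$. If also $b=0$, then $\bar z_h^\ga\to0$ for every $u_d$ (Theorem~\ref{t:lock}).
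\item On the subdivided meshes and for suitable data, $\bar z_h^\ga\to\bar z$ as $h\to0$, $\ga\to\infty$ \emph{if and only if} $\ga h^{1+2s}\to0$ (Theorem~\ref{t:sharp}). For $s>1/2$ this remains true without control constraints (Theorem~\ref{t:free}).
\end{enumerate}
Thus convergence independent of $\ga$ does not extend to $u_b\equiv0$, for any $s$. For $N\ge3$, every choice $\ga\gg h^{-N}$ lies in the locking regime.

For the Laplacian, the coupling of $\ga$ and $h$ under the Slater condition was analyzed by Hinterm\"uller and Hinze \cite{HH}; see also \cite{HSW}. Error estimates for fractional problems with control constraints alone are given in \cite{DGO}. Convergence to a wrong limit is known from the plate paradox \cite{BP} and from the example of D.~and G.~Wachsmuth \cite{WW}, which uses control basis functions with negative integral. Here neither the control space nor the approximation of the boundary is responsible (see Remark~\ref{r:poly}).

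The closest predecessor of our construction is the example of Dr\u{a}g\u{a}nescu, Dupont and Scott \cite{DDS}. There, flat triangles near the boundary make a discrete Green function of the Laplacian negative, and we take from it the idea of inserting such triangles. We need a stronger failure, in which the discrete counterpart of the boundary profile $d^s$ itself changes sign. For $s=1$ the profile at a flat boundary is affine and is reproduced exactly, so our argument depends on $s<1$. To our knowledge, both this sign change and the resulting locking are new.

Section~\ref{s:pre} fixes the setting. Section~\ref{s:hopf}, which is the core of the paper, constructs the meshes. Section~\ref{s:max} proves an auxiliary maximum norm estimate, and Section~\ref{s:conv} proves (i)--(iii).

\section{Notation and Preliminaries}\label{s:pre}

The letters $c,C$ denote positive constants independent of $h$ and $\ga$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Om)$, and we put $\cN_r:=\{x\in\Om:d(x)<r\}$.

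\subsection{The state equation}
Let $H^s:=W^{s,2}(\RR^N)$ and
\[
\cE(u,v):=\frac{C_{N,s}}2\iint\frac{(u(x)-u(x'))(v(x)-v(x'))}{|x-x'|^{N+2s}}\,dx\,dx',
\]
normalized to have the Fourier symbol $|\nu|^{2s}$. For a bounded convex domain $D$, let $\widetilde W_0^{s,2}(D)$ consist of the functions in $H^s$ that vanish outside $D$. Let $S^Dz$ be the weak solution of $(-\Delta)^su=z$ in this space, and put $S:=S^\Om$ and $d_D:=\operatorname{dist}(\cdot,\RR^N\setminus D)$.

By convexity, $\int_{\RR^N\setminus D}|x-x'|^{-N-2s}dx'\ge c\,d_D(x)^{-2s}$. Hence, for every nondecreasing Lipschitz function $\chi$ with $\chi(0)=0$,
\begin{equation}\label{eq:hardy}
\cE(v,\chi(v))\ge c(N,s)\int_Dv\,\chi(v)\,d_D^{-2s}\qquad\forall v\in\widetilde W_0^{s,2}(D).
\end{equation}

We freely use the comparison principle and the Poisson formula for balls \cite{La}. We also need the following results of Ros-Oton and Serra \cite[Corollary~2.5, Lemma~2.6, Theorem~1.2, Lemma~3.2, Proposition~3.1]{RS}.

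\begin{proposition}\label{p:RS}
\begin{enumerate}[(a)]
\item For $0<\lambda<2s$,
\[
\|v\|_{C^\lambda(B_{1/2})}\le C\big(\|(1+|x|)^{-N-2s}v\|_{L^1(\RR^N)}+\|v\|_{L^\infty(B_2)}+\|(-\Delta)^sv\|_{L^\infty(B_2)}\big).
\]
\item There is a bounded continuous $\varphi\in H^s_{loc}$ with $0\le\varphi\le C(|x|-1)_+^s$, $(-\Delta)^s\varphi\ge1$ in $B_4\setminus B_1$, and $\varphi\ge1$ outside $B_4$.
\item For some $\lambda>0$, $\|Sz/d^s\|_{C^\lambda(\overline\Om)}\le C\|z\|_{L^\infty(\Om)}$.
\item \textup{(Hopf lemma)} If $0\le z\in L^\infty(\Om)$ and $z\ne0$, then $Sz\ge c\,d^s$ for some $c>0$.
\item The function $y_+^s$ is $s$-harmonic on $(0,\infty)\subset\RR$.
\end{enumerate}
\end{proposition}

By (c) and the Arzel\`a-Ascoli theorem,
\begin{equation}\label{eq:compact}
z_h\overset{*}{\rightharpoonup}z\ \text{ in }L^\infty(\Om)\quad\Longrightarrow\quad Sz_h/d^s\to Sz/d^s\ \text{ in }C(\overline\Om).
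\end{equation}

\subsection{The regularized discrete problem}
\begin{definition}
A family $\{\cT_h\}$, indexed by a sequence $h\to0$, is \emph{quasi-uniform} if the following hold for some $\sigma\ge1$. Each $\cT_h$ is a conforming simplicial mesh of an open convex polytope $\Om_h\subset\Om$. Every element has diameter at most $h$ and contains a ball of radius $h/\sigma$. Finally, $d\le\sigma h$ on $\Om\setminus\Om_h$.
\end{definition}

Let $U_h$ be the space of continuous piecewise linear functions that vanish outside $\Om_h$, and let $I_h$ be the nodal interpolant. The discrete state $S_hz\in U_h$ satisfies $\cE(S_hz,v_h)=(z,v_h)$ for all $v_h\in U_h$. The set $Z_{ad,h}$ consists of the $z\in Z_{ad}$ that are constant on each element and zero outside $\Om_h$. We denote by $\Pi_h:Z_{ad}\to Z_{ad,h}$ the elementwise average.

Fix $0\le\hat\mu\in L^2(\Om)$. For $\ga\ge1$ and a constant $\beta\ge0$, let $\bar z_h^\ga$ minimize
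\begin{equation}\label{eq:Ph}
\cJ_h^\ga(z):=\frac12\|S_hz-u_d\|^2+\frac\alpha2\|z\|^2+\frac1{2\ga}\big\|(\hat\mu+\ga(S_hz-\beta))_+\big\|^2
\end{equation}
over $Z_{ad,h}$. This is the scheme \cite[(5.1)]{ABV} for the bound $u_b=\beta$. Our main case is $\beta=0$. Comparison with $z=0$ gives
\begin{equation}\label{eq:apriori}
\|\bar z_h^\ga\|^2+\ga\|(S_h\bar z_h^\ga-\beta)_+\|^2\le C.
\end{equation}
The reduced cost of \eqref{eq:P} is denoted by $\cJ$. It is strongly convex and $z=0$ is feasible, so $\bar z$ exists and is unique.

\section{Failure of the Discrete Hopf Lemma}\label{s:hopf}

In this section and the next, $\Om$ need only be bounded and convex. A \emph{boundary element} is an element with a facet on $\partial\Om_h$. We construct functions that are supported in a single boundary element and are nevertheless strictly superharmonic, in the discrete sense, at every interior node.

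\begin{theorem}\label{t:psi}
Let $\{\cT_h\}$ be quasi-uniform. There is a quasi-uniform family $\{\cT_h^*\}$, obtained by subdividing each boundary element by an affine copy of one fixed triangulation, with the following property. For every boundary element $E\in\cT_h$ there are a point $x_E\in E$ and a finite element function $\psi_E$ on $\cT_h^*$, supported in $E$, such that $|\psi_E|\le C$, $\int\psi_E<0$, and
\begin{equation}\label{eq:psi}
c\,\rho_E(x_j)\le h^{2s-N}\cE(\psi_E,\phi_j)\le C\rho_E(x_j),\qquad\rho_E(x):=\Big(1+\frac{|x-x_E|}h\Big)^{-N-2s},
\end{equation}
for every interior node $x_j$ of $\cT_h^*$ with hat function $\phi_j$. The triangulation and the constants depend only on $N$, $s$ and $\sigma$.
\end{theorem}

\subsection{A model for flat elements}
Write points as $(x,y)\in\RR^{N-1}\times\RR$. Let $\cE_1$ be the form $\cE$ in one dimension, and put
\[
\cB(f,g):=\int_{\RR^{N-1}}\cE_1\big(f(x,\cdot),g(x,\cdot)\big)\,dx.
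\]
We shall see that $\cB$ is the limit of $\cE$ on elements that are flattened in the $y$-direction.

Let $F\subset\RR^{N-1}$ be a simplex with vertices $A_1,\dots,A_N$, where $A_1=-\mathbf e_1$ and the barycenter of $A_2,\dots,A_N$ is $A':=\mathbf e_1$. Let $t$ vanish outside $F$, equal $1$ at the origin, and be affine on each segment from the origin to $\partial F$. Set
\[
K_\ep:=\{(x,y):x\in F,\ 0\le y\le\ep t(x)\}.
\]
Then $K:=K_1$ is a simplex with base $F$ and apex $A_0:=(0,1)$. Its other facets form its \emph{roof}.

A \emph{pattern} is a triangulation $\cS$ of $K$ that does not subdivide the roof. Let $X_1,\dots,X_n$ be its interior nodes, $\phi_1,\dots,\phi_n$ their hat functions, and $U(\cS)$ the span of these. We put
\[
\Phi(x,y):=\min\{y_+,t(x)\},\qquad\phi_0:=\Phi-\sum_{i=1}^n\Phi(X_i)\phi_i.
\]
Thus $\phi_0$ is the hat function of the apex, continued above the roof independently of $y$.

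For $0<\ep<1$ write $f^\ep(x,y):=f(x,y/\ep)$. Let $\cS^\ep$ be the pattern formed by the compressed copy of $\cS$ on $K_\ep$ and the $N$ simplices that join the roof of $K_\ep$ to $A_0$. Finally, define
\[
q(y):=\min\{y_+,1\},\qquad q_\ep(y):=q\Big(\frac{y-\ep}{1-\ep}\Big),\qquad p_\ep(y):=q(y/\ep)-q_\ep(y),
\]
and $P_\ep:=t\,p_\ep(y/t)$, $Q_\ep:=t\,q_\ep(y/t)$, both zero where $t=0$. Note that $P_\ep+Q_\ep=\Phi^\ep$, and that the substitution $f\mapsto t f(\cdot/t)$ multiplies $\cE_1$ by $t^{3-2s}$.

\begin{lemma}\label{l:1d}
There is $\kappa>0$ such that, as $\ep\to0$,
\[
\cE_1(p_\ep,q_\ep)\to-\kappa,\qquad\cE_1(p_\ep,p_\ep)=o(\ep^{-s}),\qquad\int_0^\ep|(-\Delta)^sq_\ep|=o(\ep^{1-s}).
\]
\end{lemma}
\begin{proof}
Direct integration gives the locally integrable function
\[
g(y):=(-\Delta)^sq(y)=\frac{C_{1,s}}{2s}\int_{|1-y|}^{|y|}\tau^{-2s}\,d\tau.
\]
It is odd about $1/2$ and negative on $(0,1/2)$. On $(0,1)$ we have $(-\Delta)^sq_\ep\to g$ in $L^1$ and $p_\ep\to1-y$ boundedly. Hence $\cE_1(p_\ep,q_\ep)\to\int_0^1(\frac12-y)g<0$. The other two claims follow from
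\[
|\cE_1(p_\ep,p_\ep+q_\ep)|\le\ep^{1-2s}\int_0^{1/\ep}|g|\le C(1+\ep^{1-2s})|\log\ep|
\]
and $\int_{-2\ep}^0|g|\le C(\ep+\ep^{2-2s})|\log\ep|$, because $0<s<1$.
\end{proof}

\subsection{A sign change of the boundary profile}
The next lemma plays two effects against each other at a node $X$ of height $\ep$. A large element on one side of $X$ forces the value there to be much greater than $\ep^s$. On a thin element on the other side, a nonnegative solution can be at most $C\ep^s$.

\begin{lemma}\label{l:neg}
There is a pattern $\cS$ such that the function $v_\cS\in\Phi+U(\cS)$ with $\cB(v_\cS,\varphi)=0$ for all $\varphi\in U(\cS)$ is negative at an interior node.
\end{lemma}
\begin{proof}
In Steps 1--4 we take $N=2$, so that $F=[-1,1]$.

\emph{Step 1: a limiting space.} For $0<\ep<1/8$ let
\[
O=(0,0),\quad B=(\tfrac12,0),\quad X=(0,\ep),\quad Y=(\tfrac14,\ep),\quad Y'=(\tfrac14,2\ep).
\]
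Our patterns will contain the four triangles $A_1OX$, $A_1XA_0$, $BA'A_0$ and $G:=XYY'$. Let $D$ be the interior of the rest of $K$, that is, of $OBA_0\setminus G$.

Let $H$ be the Hilbert space, with inner product $\cB$, of the $L^2$ functions of finite $\cB$-energy that vanish outside the triangle $A_1BA_0$. By the Poincar\'e and Cauchy-Schwarz inequalities on vertical lines, $H$ embeds into $L^2$ and $\cB(\Phi,\cdot)$ is bounded on $H$. Let $V_0$ consist of the continuous piecewise linear functions in $H$ that are affine on each of the four triangles, and let $V$ be its closure. We claim that
\begin{equation}\label{eq:V}
V=V_0+H_D,\qquad H_D:=\{f\in H:f=0\text{ a.e. outside }D\}.
\end{equation}
The right side is a finite dimensional extension of $H_D$, so it is closed. Since $C_c^\infty(D)\subset V$, it remains to see that $C_c^\infty(D)$ is dense in $H_D$. Let $f\in H_D$ be orthogonal to it. Testing with products shows that, for almost every $x$, the function $f(x,\cdot)$ is $\cE_1$-orthogonal to $C_c^\infty(D_x)$. The section $D_x$ consists of at most two intervals with disjoint closures, and $f(x,\cdot)$ vanishes outside it. Hence $f=0$.

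Let $v\in\Phi+V$ be $\cB$-orthogonal to $V$, and let $w\in\Phi+H$ be $\cB$-orthogonal to $H$. On almost every vertical line, $w$ is $s$-harmonic in the section of $A_1BA_0$ and equals $\Phi$ outside it. Since $0\le\Phi\le y_+^s$, Proposition~\ref{p:RS}(e) gives $0\le w\le y_+^s$.

\emph{Step 2: the equilibrium potential of $G$.} Let $e$ minimize $\cB(e,e)$ among the functions in $H$ that equal $1$ on $G$. By truncation, $0\le e\le1$, and $e=0$ for $x\notin[0,\frac14]$. A competitor $1_{[0,1/4]}(x)\chi(y/\ep)$, where $\chi\in C_c^\infty(0,3)$ equals $1$ on $[1,2]$, shows that $\cB(e,e)\le C\ep^{1-2s}$.

If $f\in H$ is nonnegative on $G$, then $\min\{e+\tau f,1\}$ is a competitor for every $\tau>0$, so $\cB(e,f)\ge0$. Consequently
\begin{equation}\label{eq:eup}
|\cB(e,f)|\le C\ep^{1-2s}\|f\|_{L^\infty(G)}\qquad\forall f\in H.
\end{equation}
Let again $f\ge0$ on $G$, and let $0\le\chi\le1$ be smooth with compact support in the interior of $G$. Then
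\[
\cB(e,f)\ge\cB(e,\chi f)=C_{1,s}\iiint(\chi f)(x,y)\frac{1-e(x,y')}{|y-y'|^{1+2s}}\,dy'\,dy\,dx.
\]
Keeping only $y'<0$ and letting $\chi\uparrow1$, we obtain
\begin{equation}\label{eq:elow}
\cB(e,f)\ge c\,\ep^{-2s}\int_Gf.
\end{equation}

\emph{Step 3: for small $\ep$, $v$ is negative at a vertex of $G$.} Suppose that $v\ge0$ on $G$. By \eqref{eq:V} we have $xe\in V$, and therefore
\[
0=\cB(v-w,xe)=\cB(e,x(v-w)).
\]
The function $f:=x(v-w)+(2\ep)^se\in H$ satisfies $f\ge xv\ge0$ on $G$. Hence \eqref{eq:elow} yields
\[
c\,\ep^{-2s}\int_Gxv\le(2\ep)^s\cB(e,e)\le C\ep^{1-s}.
\]
As $v$ is affine and nonnegative on $G$, we have $\int_Gxv\ge c\,\ep\max_Gv$. Thus $0\le v\le C\ep^s$ on $G$.

By \eqref{eq:V}, also $1_{\{x<0\}}P_\ep+e\in V$. For $x<0$ we have $v=v(X)P_\ep+Q_\ep$. Testing with this function gives
\[
0=\frac{v(X)\,\cE_1(p_\ep,p_\ep)+\cE_1(p_\ep,q_\ep)}{4-2s}+\cB(e,v-w).
\]
The last term is $O(\ep^{1-s})$ by \eqref{eq:eup}. By Lemma~\ref{l:1d} the right side equals $-\kappa/(4-2s)+o(1)$, a contradiction for small $\ep$. We fix such an $\ep$.

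\emph{Step 4: passage to a finite pattern.} If a pattern $\cS$ contains the four triangles, then $U(\cS)\subset V_0$. In that case $v_\cS-\Phi$ is the orthogonal projection of $v-\Phi$ onto $U(\cS)$. The values at $X,Y,Y'$ are continuous functionals on $V$. It therefore suffices to approximate each $f\in V_0$ by elements of such spaces $U(\cS)$.

Triangulate $\overline D$ so that $f$ is piecewise linear. This may create additional nodes on the seven sides $OB$, $BA_0$, $A_0X$, $XO$, $XY$, $YY'$, $Y'X$. Move the additional nodes of each side normally into $D$, by at most $\tau$, onto a strictly convex arc with the same endpoints as the side. Keep their nodal values. Fill the thin convex polygon that opens up with triangles spanned by its vertices.

For small $\tau$ this gives a pattern $\cS_\tau$ containing the four triangles, and a function $f_\tau\in U(\cS_\tau)$. Since $f$ is affine on each side, $f_\tau$ is on the adjacent thin polygon the affine extension that is constant in the normal direction. The remaining triangles are only slightly perturbed. Hence the $f_\tau$ are uniformly Lipschitz and converge uniformly to $f$. It follows that they converge in $H$.

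\emph{Step 5: higher dimensions.} Let $N\ge3$, and let $\Sigma$ be the simplex spanned by $A_2,\dots,A_N$. Then $K$ is the join of the triangle $A_1A'A_0$ with the relative boundary $\partial\Sigma$. Put the planar pattern on this triangle. Join each of its elements, except $BA'A_0$, with each facet of $\Sigma$, and add the simplex spanned by $B$, $A_0$ and $\Sigma$. This is a pattern with the same interior nodes as the planar one.

Let $\xi$ lie in the strip $[-1,1]\mathbf e_1\times\RR$, let $\zeta\in\partial\Sigma$, and let $0\le\lambda\le1$. At $\lambda\xi+(1-\lambda)\zeta$, each of $\Phi,\phi_1,\dots,\phi_n$ equals $\lambda$ times its value at $\xi$. The Jacobian of these coordinates does not depend on $\xi$. Thus $\cB(\phi_i,\phi_j)$ and $\cB(\Phi,\phi_j)$ are one common positive multiple of their planar values, and $v_\cS$ has the same nodal values as in the plane.
\end{proof}

The next lemma turns the sign change into a superharmonic function. It also adds a dominant negative part, which will control the interaction with nodes outside $K$.

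\begin{lemma}\label{l:model}
For every $\Gamma\ge2$ there are a pattern $\cS$ and functions $\psi',\psi''\in U(\cS)$ with the following properties.
\begin{enumerate}[(a)]
\item The function $\psi:=\psi'-\psi''$ satisfies $\cB(\psi,\phi_i)>0$ for $i=0,\dots,n$.
\item $\psi'$ is supported in $K_{1/2}$, $0\le\psi''\ne0$, and $\Gamma\int|\psi'(x,y)|\,dy\le\int\psi''(x,y)\,dy$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cS_0$ be the pattern of Lemma~\ref{l:neg}. In this proof $n$, $X_i$ and $\phi_i$ refer to $\cS_0$. Choose $\lambda_1,\dots,\lambda_n>0$ such that $\lambda_0:=-\sum_{i\ge1}\lambda_iv_{\cS_0}(X_i)>0$. Define $\psi_0\in U(\cS_0)$ by $\cB(\psi_0,\phi_i)=\lambda_i$ for $i\ge1$. Since $\cB(\psi_0,v_{\cS_0})=0$, we also have $\cB(\psi_0,\phi_0)=\lambda_0$.

With a new small parameter $\ep$, take
\[
\cS:=\cS_0^\ep,\qquad\psi':=\psi_0^\ep,\qquad\psi'':=\ep^{1-s}P_\ep.
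\]
We have $|\psi_0|\le Ct$, so $\int|\psi'|\,dy\le C\ep t^2$, whereas $\int\psi''\,dy=\ep^{1-s}t^2/2$. This gives (b) for small $\ep$.

The interior hat functions of $\cS$ are $\phi_1^\ep,\dots,\phi_n^\ep$ and $\phi_0^\ep-Q_\ep=P_\ep-\sum_i\Phi(X_i)\phi_i^\ep$. Its apex function is $Q_\ep$. By scaling and Lemma~\ref{l:1d}, these hat functions and $P_\ep$ have $\cB$-energy $o(\ep^{-s})$. Moreover,
\[
\cB(\psi',\phi_i^\ep)=\ep^{1-2s}\lambda_i\quad(0\le i\le n),\qquad\cB(\psi',Q_\ep)=o(\ep^{1-s}),\qquad\cB(P_\ep,Q_\ep)\to-\kappa',
\]
where $\kappa':=\kappa\int t^{3-2s}dx>0$. Thus $\cB(\psi,\cdot)$ takes the values $\ep^{1-2s}(\lambda_i+o(1))$ on the interior hat functions, and $\cB(\psi,Q_\ep)=\ep^{1-s}(\kappa'+o(1))$. This gives (a).
\end{proof}

\subsection{Proof of Theorem~\ref{t:psi}}
For each boundary element $E$ choose an affine map $\Lambda_E(\xi)=x_E+hL\xi$ of $K$ onto $E$ that sends the base into $\partial\Om_h$. The matrices $L$ lie in a compact subset of $GL_N$ determined by $N$ and $\sigma$. We have
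\[
\cE(f\circ\Lambda_E^{-1},g\circ\Lambda_E^{-1})=h^{N-2s}\cE_L(f,g),
\]
where $\cE_L$ is the form with kernel $k_L(\xi):=C_{N,s}(\det L)^2|L\xi|^{-N-2s}$.

\emph{Choice of the pattern.} Let $0<\delta<1/2$ and $\xi\in\{y\ge\delta t(x)\}$. Let $\zeta\in K_{\delta/2}$ and $\zeta'\in K_\delta$ lie over the same point $x$. The function $y-\delta t(x)$ is Lipschitz uniformly in $\delta$, so $|\xi-\zeta|\ge c\,\delta t(x)\ge c|\zeta-\zeta'|$. Hence
\begin{equation}\label{eq:kernel}
k_L(\xi-\zeta)\le\tfrac12\Gamma\,k_L(\xi-\zeta'),
\end{equation}
with $\Gamma=\Gamma(N,s,\sigma)\ge2$ independent of $\delta$. Take $\cS$ and $\psi$ from Lemma~\ref{l:model} for this $\Gamma$. Subdivide each $E$ by $\Lambda_E(\cS^\delta)$, and put $\psi_E:=\psi^\delta\circ\Lambda_E^{-1}$. Roofs are not subdivided, so for each fixed $\delta$ the resulting family $\{\cT_h^*\}$ is conforming and quasi-uniform. Clearly $|\psi_E|\le C$ and $\int\psi_E<0$.

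\emph{Nodes in the interior of $E$.} Their hat functions pull back to $(g_\delta)^\delta$, where either $g_\delta=\phi_i$ with $i\ge1$, or
\[
g_\delta=\phi_0-\min\{t,\ \delta(y-t)_+/(1-\delta)\}.
\]
In both cases the $g_\delta$ are uniformly bounded, uniformly Lipschitz, and supported in $F\times[0,\infty)$. They converge locally uniformly to one of the $\phi_i$, $i\ge0$. We claim that, uniformly in $L$,
\begin{equation}\label{eq:flat}
\delta^{2s-1}\cE_L(\psi^\delta,(g_\delta)^\delta)\to|\det L|\,|L^{-T}\mathbf e_N|^{2s}\,\cB(\psi,\phi_i)>0\qquad(\delta\to0).
\end{equation}
For $g\in H^s$, Plancherel's theorem gives
\[
\delta^{2s-1}\cE_L(\psi^\delta,g^\delta)=|\det L|\int|L^{-T}(\delta\nu',\nu_N)|^{2s}\,\widehat\psi(\nu)\,\overline{\widehat g(\nu)}\,d\nu.
\]
Let $\chi(y)$ be a smooth cutoff equal to $1$ for $|y|\le\ell$, where $\ell\ge2$. Then $\chi g_\delta\to\chi\phi_i$ in $H^s$, and dominated convergence gives the asserted limit for this part. The part $(1-\chi)g_\delta$ contributes at most $C\delta^{2s-1}\cdot\delta\cdot(\delta\ell)^{-2s}=C\ell^{-2s}$. The same bound holds for $\cB(\psi,(1-\chi)\phi_i)$. Letting $\ell\to\infty$ proves \eqref{eq:flat}. We can therefore fix $\delta$ so that \eqref{eq:psi} holds at these nodes.

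\emph{All other interior nodes.} The pulled back hat function $\phi$ vanishes on $K_\delta$. By convexity of $\Om_h$ it also vanishes for $y<0$. It is thus supported in $\{y\ge\delta t(x)\}$, and
\[
\cE_L(\psi^\delta,\phi)=-\iint\psi^\delta(\zeta)\,\phi(\xi)\,k_L(\xi-\zeta)\,d\zeta\,d\xi.
\]
By \eqref{eq:kernel} and Lemma~\ref{l:model}(b), this lies between $1/2$ and $3/2$ times
\[
\iint(\psi'')^\delta(\zeta)\,\phi(\xi)\,k_L(\xi-\zeta)\,d\zeta\,d\xi.
\]
The two functions in this integral are nonnegative and uniformly Lipschitz, and their product vanishes. So $(\psi'')^\delta(\zeta)\phi(\xi)\le C|\xi-\zeta|^2$. Their supports have bounded diameter and their integrals are bounded below. Hence the integral is comparable to $\rho_E(x_j)$. \qed

\subsection{Consequences for discrete states}
On the new meshes, a discrete state can be of size $h^s$ near the boundary only if it takes both signs or its control is large.

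\begin{corollary}\label{c:layer}
On $\cT_h^*$ the function $S_h1$ takes negative values, for every $h$. Moreover, for all $M\ge1$, $\beta\ge0$ and $z\in L^2(\Om)$,
\begin{equation}\label{eq:layer}
\int_{\cN_{Mh}}|S_hz|\le C_M\Big(h^{1/2}\|(S_hz-\beta)_+\|+h\beta+h^{2s}\int_{\cN_{(\sigma+2)h}}|z|\Big).
\end{equation}
\end{corollary}
\begin{proof}
Write $u_h:=S_hz=\sum_ju_j\phi_j$ and $\lambda_j:=\cE(\psi_E,\phi_j)>0$. Then $\sum_j\lambda_ju_j=(z,\psi_E)$, and for $z=1$ this is negative. In general, $\sum_j\lambda_j|u_j|=2\sum_j\lambda_j(u_j)_+-(z,\psi_E)$. The weight $\rho_E$ varies by a bounded factor on each element, so \eqref{eq:psi} gives
\[
\int\rho_E|u_h|\le Ch^N\sum_j\rho_E(x_j)(u_j)_++Ch^{2s}\int_E|z|.
\]
By homogeneity and compactness, for every $\theta>0$ all affine functions $f$ on a simplex $T$ satisfy $|T|\max_Tf_+\le\theta\int_T|f|+C_\theta\int_Tf_+$. Choosing $\theta$ small and absorbing, we find
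\[
\int\rho_E|u_h|\le C\int\rho_E\,(u_h)_++Ch^{2s}\int_E|z|.
\]
Now sum over $E$ and put $\rho:=\sum_E\rho_E$. The boundary elements lie in the closure of $\cN_{(\sigma+2)h}$, so there are $O(h^{1-N})$ of them. Hence $\rho\le C$ and $\int\rho\le Ch$, while $\rho\ge c_M$ on $\cN_{Mh}\cap\Om_h$. The claim follows from $(u_h)_+\le(u_h-\beta)_++\beta$ and the Cauchy-Schwarz inequality.
\end{proof}

\section{An Auxiliary Maximum Norm Estimate}\label{s:max}

We need the following bound for all $s$ and without logarithmic loss. The proof adapts the classical method of local energy estimates and duality \cite{NS,SW}; see \cite{BLN,FKM} for local estimates in the fractional case. Almost $L^\infty$-stability of the Ritz projection for $s\le1/2$ is due to Li and Wu \cite{LW}.

\begin{lemma}\label{l:max}
On every quasi-uniform family, $\|Sz-S_hz\|_{L^\infty}\le Ch^s\|z\|_{L^\infty}$.
\end{lemma}
\begin{proof}
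\emph{Step 1: reduction.} For convex $D$, comparison with the solution $c\,(x_1(\ell-x_1))_+^s$ in a slab of width $\ell=\diam D$ gives
\begin{equation}\label{eq:slab}
|S^Dz|\le C(\diam D)^s\,d_D^s\,\|z\|_{L^\infty}.
\end{equation}
So $|Sz-S^{\Om_h}z|\le Ch^s\|z\|_{L^\infty}$ outside $\Om_h$, and by comparison everywhere. It remains to prove, for $D=\Om_h$, that
\[
\|S^Dz-S_hz\|_{L^\infty}\le C(N,s,\sigma)\,(h\diam D)^s\|z\|_{L^\infty}.
\]
This inequality is invariant under dilations. We may thus assume that $(\diam D)^s\|z\|_{L^\infty}=1$, and that $h\le1/2$ is a number depending only on $N,s,\sigma$, to be chosen below. No constant below depends on $D$. Put $u:=S^Dz$ and $e:=u-S_hz$.

Let $\omega_k=\omega(\cdot-k)$, $k\in N^{-1}\mathbb Z^N$, be a smooth partition of unity with $\omega_k$ supported in $B_1(k)$. Set
\[
[f]_0:=\sup_k\|f\|_{L^2(B_1(k))},\qquad[f]_s:=\sup_k\|\omega_kf\|_{H^s}.
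\]
Writing $f=\sum_k\omega_kf$ and using the decay of the kernel, we get
\begin{equation}\label{eq:ul}
|\cE(f,\varphi)|\le C[f]_s\|\varphi\|_{H^s}\quad\text{if $\varphi$ is supported in a ball of radius }2.
\end{equation}

\emph{Step 2: interpolation.} Fix $0<\theta<\min\{s,1-s\}$ and put $\delta:=\min\{d_D,1\}$. Suppose that a continuous function $f$ vanishes outside $D$ and satisfies
\begin{equation}\label{eq:holder}
|f(x)-f(x')|\le m\,|x-x'|^{s+\theta}\delta(x)^{-\theta}\qquad(x\in D\cap B_3(k),\ |x-x'|\le1).
\end{equation}
For these $x$ we then have $|(f-I_hf)(x)|\le mh^{s+\theta}\delta(x)^{-\theta}$, and $|\nabla I_hf|\le Cmh^{s+\theta-1}\delta(x)^{-\theta}$ on $B_h(x)$. So $f-I_hf$ satisfies \eqref{eq:holder} with $Cm$ for $|x-x'|\le h$. By convexity and $2\theta<1$, we have $\int_{D\cap B_3(k)}\delta^{-2\theta}\le C$. Splitting the double integral in $\cE$ at $|x-x'|=h$ now gives
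\begin{equation}\label{eq:interp}
\|\omega_k(f-I_hf)\|_{H^s}\le Cmh^\theta.
\end{equation}
The function $u$ satisfies \eqref{eq:holder} with $m=C$ for all $k$. For $|x-x'|\ge d_D(x)/4$ this follows from \eqref{eq:slab}. Otherwise it follows from \eqref{eq:slab} and Proposition~\ref{p:RS}(a), rescaled to $B_{d_D(x)}(x)$. Therefore $f:=u-I_hu$ satisfies $[f]_s\le C$. The same estimates give $\|f\|_{L^\infty}\le C$.

\emph{Step 3: a local energy estimate.} Let $w:=f-e\in U_h$ and $v_h:=I_h(\omega_k^2w)$. On each element $T$, an inverse estimate gives $\|D^2(\omega_k^2w)\|_{L^\infty(T)}\le Ch^{-1}\|w\|_{L^\infty(T)}$. Hence $\|\omega_k^2w-v_h\|_{H^1}\le C[w]_0$. Furthermore,
\[
\cE(\omega_kw,\omega_kw)-\cE(w,\omega_k^2w)=\frac{C_{N,s}}2\iint w(x)w(x')\frac{(\omega_k(x)-\omega_k(x'))^2}{|x-x'|^{N+2s}}\le C[w]_0^2.
\]
By Galerkin orthogonality, $\cE(w,\omega_k^2w)=\cE(w,\omega_k^2w-v_h)+\cE(f,v_h)$. With \eqref{eq:ul} we obtain $[w]_s^2\le C([w]_0+[f]_s)[w]_s$, and so
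\begin{equation}\label{eq:garding}
[e]_s\le C([e]_0+1).
\end{equation}

\emph{Step 4: duality.} Let $\eta_r$ be an even nonnegative mollifier of radius $r<1$. For $x_0\in\RR^N$ put $\varphi:=\eta_r(\cdot-x_0)$ and $g:=S^D\varphi$. Then $g\ge0$ and $(-\Delta)^sg\le\varphi$ in $\RR^N$. Comparison with the Riesz potential of $\varphi$, and \eqref{eq:hardy} with $\chi(g)=\min\{g/\tau,1\}$ and $\tau\to0$, give
\begin{equation}\label{eq:green}
g(x)\le C_r(1+|x-x_0|)^{2s-N},\qquad\int_Dg\,d_D^{-2s}\le C.
\end{equation}
We claim that
\begin{equation}\label{eq:sum}
\sum_k\|\omega_k(g-I_hg)\|_{H^s}\le C_rh^\theta.
\end{equation}

Let $\varrho(x):=\min\{d_D(x),|x-x_0|\}$. If $\varrho(k)\ge20$, then $g$ is $s$-harmonic in $B_{\varrho(k)/2}(k)$. Since $g\ge0$, the Poisson formula gives $\sup_{B_2(k)}|D^2g|\le C\varrho(k)^{-2}\inf_{B_2(k)}g$. By \eqref{eq:green}, these $k$ contribute at most $Ch\int g\,(1+\varrho)^{-2}\le C_rh$.

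If $\varrho(k)<20$, put
\[
m_k:=\int g(x)(1+|x-k|)^{-N-2s}dx+\sup_{B_{100}(k)}\varphi.
\]
By \eqref{eq:green}, the sum of these $m_k$ is at most $C_r+C\int g\,(1+d_D)^{-2s}\le C_r$. The Poisson formula for the subsolution $g$, averaged over radii in $[1,2]$, gives $g\le Cm_k$ on $B_{50}(k)$. Multiply $g$ by a cutoff that is supported in this ball and equals $1$ on $B_{30}(k)$. This changes $(-\Delta)^sg$ by at most $Cm_k$ on $B_{20}(k)$. The barrier of Proposition~\ref{p:RS}(b), placed on exterior unit balls, then gives $g\le Cm_k\delta^s$ on $B_{10}(k)$. As in Step 2, Proposition~\ref{p:RS}(a) on $B_{\delta(x)}(x)$ yields \eqref{eq:holder} for $g$ with $m=Cm_k$. Now \eqref{eq:interp} proves \eqref{eq:sum}.

We have $(e*\eta_r)(x_0)=\cE(e,g-I_hg)$. Hence \eqref{eq:ul} and \eqref{eq:sum} give
\[
[e]_0\le[e-e*\eta_r]_0+C\|e*\eta_r\|_{L^\infty}\le(Cr^s+C_rh^\theta)[e]_s.
\]
Choose $r$, and then $h$, so small that this term can be absorbed in \eqref{eq:garding}. Then $[w]_0\le C$. As $h$ is now fixed, an inverse estimate gives $\|w\|_{L^\infty}\le C$, and so $\|e\|_{L^\infty}\le C$.
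\end{proof}

\section{Convergence Analysis}\label{s:conv}

We return to smooth $\Om$. The parameters $\ga$ and $\beta$ may depend on $h$, and all limits are taken as $h\to0$.

\subsection{Convergence below the threshold}

\begin{theorem}\label{t:conv}
Let the meshes be quasi-uniform, and let $\ga\to\infty$ and $\beta\to0$. If $\ga h^{1+2s}\to0$, or if $\beta h^{-s}\to\infty$, then $\bar z_h^\ga\to\bar z$ in $L^2(\Om)$.
\end{theorem}
\begin{proof}
For $0<\ep<1$ put $z_\ep:=(1-\ep)\bar z+\ep a\in Z_{ad}$. By the Hopf lemma, $Sz_\ep\le-2c_\ep d^s$ with $c_\ep>0$. For small $h$, \eqref{eq:compact} and Lemma~\ref{l:max} give
\[
S_h\Pi_hz_\ep\le Ch^s-c_\ep d^s.
\]
Hence $\|(S_h\Pi_hz_\ep-\beta)_+\|^2\le C_\ep h^{1+2s}$, and the left side vanishes if $\beta\ge Ch^s$. In either case the penalty term of $\cJ_h^\ga(\Pi_hz_\ep)$ tends to zero. Letting $h\to0$ and then $\ep\to0$, we obtain $\limsup\cJ_h^\ga(\bar z_h^\ga)\le\cJ(\bar z)$.

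Let $z$ be a weak accumulation point of $\bar z_h^\ga$. Along the subsequence, $S_h\bar z_h^\ga\rightharpoonup Sz$ in $L^2(\Om)$, because the operators $S_h$ are symmetric, uniformly bounded and strongly convergent. By \eqref{eq:apriori}, $Sz\le0$. Weak lower semicontinuity now gives $z=\bar z$ and $\|\bar z_h^\ga\|\to\|\bar z\|$, so the convergence is strong.
\end{proof}

\subsection{Locking above the threshold}
From now on the scheme uses the meshes $\cT_h^*$ of Theorem~\ref{t:psi}.

\begin{proposition}\label{p:trace}
Let $z_h\overset{*}{\rightharpoonup}z$ in $L^\infty(\Om)$ and $0\le\beta=o(h^s)$. If $\|(S_hz_h-\beta)_+\|=o(h^{s+1/2})$, then $Sz/d^s=0$ on $\partial\Om$.
\end{proposition}
\begin{proof}
For each fixed $M$, \eqref{eq:layer} gives
\begin{equation}\label{eq:small}
\int_{\cN_{Mh}}|S_hz_h|=o(h^{1+s}).
\end{equation}
By \eqref{eq:compact}, \eqref{eq:small} and Lemma~\ref{l:max},
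\[
\frac{M^{1+s}}{1+s}\int_{\partial\Om}\Big|\frac{Sz}{d^s}\Big|=\lim_{h\to0}h^{-1-s}\int_{\cN_{Mh}}|Sz_h|\le\limsup_{h\to0}\,Ch^{-1}|\cN_{Mh}|\le CM.
\]
The constant does not depend on $M$. Let $M\to\infty$.
\end{proof}

\begin{theorem}\label{t:lock}
On the meshes $\cT_h^*$, let $\ga h^{1+2s}\to\infty$ and $0\le\beta=o(h^s)$. Then every weak accumulation point $z$ of $\bar z_h^\ga$ satisfies $Sz/d^s=0$ on $\partial\Om$. If $b=0$, then $\bar z_h^\ga\to0$ in $L^2(\Om)$ for every $u_d\in L^2(\Om)$.
\end{theorem}
\begin{proof}
The first claim follows from \eqref{eq:apriori} and Proposition~\ref{p:trace}. If $b=0$, then $z\le0$, and the Hopf lemma forces $z=0$. Thus $\bar z_h^\ga\rightharpoonup0$, and $\|\bar z_h^\ga\|^2\le a\int_\Om\bar z_h^\ga\to0$.
\end{proof}

\begin{remark}
For $b=0$, every constraint $u\le\beta$ with $\beta\ge0$ is redundant in the continuous problem. Moreover, $\bar z\ne0$ unless $Su_d\ge0$. By Theorem~\ref{t:lock} there is $c_0>0$ such that $\|\bar z-\bar z_h^\ga\|\ge\frac12\|\bar z\|$ on $\cT_h^*$ whenever
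\[
h\le c_0,\qquad0\le\beta\le c_0h^s,\qquad\ga h^{1+2s}\ge1/c_0.
\]
This includes problems with $u_b=\beta>0$, which satisfy the Slater condition. For small $\beta$, accuracy that is uniform in $\ga$ thus requires $h\lesssim\beta^{1/s}$ on these meshes.
\end{remark}

\begin{remark}\label{r:poly}
The conclusion $\bar z_h^\ga\to0$ for $b=0$ also holds when $\Om$ is a convex polytope and $\Om_h=\Om$. Indeed, let $D\subset\Om$ be a smooth convex domain whose boundary shares a relatively open piece with a facet of $\Om$. Since $\bar z_h^\ga\le0$, we have $|S\bar z_h^\ga|\ge|S^D\bar z_h^\ga|$. The proof of Proposition~\ref{p:trace} then gives $S^Dz/d_D^s=0$ on that piece, so $z=0$ in $D$. Such domains $D$ cover $\Om$.
\end{remark}

The next theorem covers the borderline $\ga\sim h^{-1-2s}$ and makes the lower bound quantitative.

\begin{theorem}\label{t:sharp}
Let $\beta=0$. Assume that $(1+\ep)\bar z\in Z_{ad}$ for some $\ep>0$, and that $\bar u/d^s\not\equiv0$ on $\partial\Om$. Then, on the meshes $\cT_h^*$ and for all $\ga\ge1$,
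\begin{equation}\label{eq:lower}
\|\bar z-\bar z_h^\ga\|\ge c\min\{1,\ga h^{1+2s}\}-C\big(h^s+\ga^{-1}\|\hat\mu\|^2\big).
\end{equation}
In particular, if $\ga\to\infty$, then $\bar z_h^\ga\to\bar z$ in $L^2(\Om)$ if and only if $\ga h^{1+2s}\to0$.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:trace} and an argument by contradiction, there is $c_0>0$ such that
\begin{equation}\label{eq:viol}
\|(S_hz)_+\|\ge c_0h^{s+1/2}\qquad\text{if }h\le c_0,\ z\in Z_{ad},\ \|z-\bar z\|\le c_0.
\end{equation}
Write $z_h:=\bar z_h^\ga$ and $u_h:=S_hz_h$. We may assume that $h\le c_0$ and $\|z_h-\bar z\|\le c_0$, since otherwise \eqref{eq:lower} is clear.

The controls $\tau\bar z$, $0\le\tau\le1+\ep$, are feasible for \eqref{eq:P}, and $\tau z_h\in Z_{ad,h}$ for $0\le\tau\le1$. Differentiating the two costs at $\tau=1$ gives
\begin{align*}
(\bar u-u_d,\bar u)+\alpha\|\bar z\|^2&=0,\\
(u_h-u_d,u_h)+\alpha\|z_h\|^2+((\hat\mu+\ga u_h)_+,u_h)&\le0.
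\end{align*}
Pointwise, $(\hat\mu+\ga u_h)_+u_h\ge\ga(u_h)_+^2-\hat\mu^2/(4\ga)$. By Lemma~\ref{l:max} applied to $\bar z$, we also have $\|u_h-\bar u\|\le C(\|z_h-\bar z\|+h^s)$. Subtracting the two relations yields
\[
\ga\|(u_h)_+\|^2\le C\big(\|z_h-\bar z\|+h^s+\ga^{-1}\|\hat\mu\|^2\big).
\]
Together with \eqref{eq:viol} this proves \eqref{eq:lower}. The last claim follows from \eqref{eq:lower} and Theorem~\ref{t:conv}.
\end{proof}

\begin{remark}\label{r:ex}
Let $\varphi_1>0$ be the first Dirichlet eigenfunction of $(-\Delta)^s$ in $\Om$, with eigenvalue $\lambda_1$. Take $u_d=-k\varphi_1$ with $k>0$ small. Then
\[
\bar z=-\frac{k\lambda_1}{1+\alpha\lambda_1^2}\,\varphi_1,
\]
and Theorem~\ref{t:sharp} applies. Here $\bar u<0$ in $\Om$ and the multiplier of the state constraint is zero. For $\hat\mu=0$, the regularized continuous problem has the solution $\bar z$ for every $\ga$. The whole error in \eqref{eq:lower} is then discretization error. So a dependence on $\ga$, as in \cite[Theorem~5.4]{ABV}, cannot be avoided.
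\end{remark}

\subsection{Problems without control constraints}
The following result covers the whole range $s>N/4$ of \cite[Theorem~5.7]{ABV} for $N\ge2$. The state constraint is understood almost everywhere.

\begin{theorem}\label{t:free}
Let $s>1/2$, $Z_{ad}=L^2(\Om)$ and $\beta=0$. Assume that $\bar z\in L^\infty(\Om)$ and $\bar u/d^s\not\equiv0$ on $\partial\Om$, as in Remark~\ref{r:ex}. Then the conclusions of Theorem~\ref{t:sharp} hold.
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{t:conv} applies with $a=-1$. In the proof of Theorem~\ref{t:sharp}, only \eqref{eq:viol} needs a new argument. We first show that, for fixed $M$ and small $h$,
\begin{equation}\label{eq:L2}
\int_{\cN_{Mh}}|S_hf|\le C_Mh^{1+s}\|f\|\qquad\forall f\in L^2(\Om).
\end{equation}
By \cite[Theorem~1.1]{BN}, for $s>1/2$ the function $u:=Sf$ satisfies $\|u\|_{B^{s+1/2}_{2,\infty}(\RR^N)}\le C\|f\|$. Assume that $0\in\Om$ and put $\tilde u:=u((1+\ell h)\,\cdot)*\eta_h$. If $\ell=\ell(M)$ is large, then $\tilde u$ is supported in $\Om_h$, and $v_h:=I_h\tilde u\in U_h$ vanishes on $\cN_{Mh}$.

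On functions supported in a fixed ball, the map $u\mapsto u-\tilde u$ into $H^s$ has norm $O(1)$ on $H^s$ and $O(h)$ on $H^{s+1}$. For $j=0,1$, the quantity $h^j\|\tilde u-I_h\tilde u\|_{H^j(\Om_h)}$ is bounded by $C\|u\|_{L^2}$ and by $Ch^2\|u\|_{H^2}$. Interpolation gives $\|u-v_h\|_{H^s}\le C_Mh^{1/2}\|f\|$. Since $S_hf-v_h$ is the $\cE$-orthogonal projection of $u-v_h$ onto $U_h$, \eqref{eq:hardy} yields
\[
\|S_hf\|_{L^2(\cN_{Mh})}\le C_Mh^{s+1/2}\|f\|.
\]
This implies \eqref{eq:L2}.

If \eqref{eq:viol} failed, there would be $z_h\to\bar z$ in $L^2(\Om)$ with $\|(S_hz_h)_+\|=o(h^{s+1/2})$. The last term in \eqref{eq:layer} is $O(h^{2s+1/2})=o(h^{1+s})$, so \eqref{eq:small} holds. By \eqref{eq:L2} with $f=z_h-\bar z$, it also holds with $\bar z$ in place of $z_h$. The rest of the proof of Proposition~\ref{p:trace} gives $\bar u/d^s=0$ on $\partial\Om$, a contradiction.
\end{proof}

\section{Conclusions}

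For problem \eqref{eq:P}, a coupling $\ga=\ga(h)\to\infty$ makes the scheme of \cite{ABV} converge for all data and all quasi-uniform meshes exactly when $\ga h^{1+2s}\to0$. Larger values of $\ga$ become safe if the discrete state bound is raised to a level $\beta\to0$ with $\beta\gg h^s$. A level $\beta\ll h^s$ is not enough.

The meshes $\cT_h^*$ contain flat elements. Their shape constant is independent of $h$, but our proof gives no explicit value for it. We do not claim that locking occurs on the meshes used in the experiments of \cite{ABV}, where moreover $u_b>0$. It remains open which mesh conditions restore the discrete Hopf lemma, and whether locking can occur for $s\le1/2$ without control constraints.

\end{document}
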